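# Monotone Convergence and Exact Rates of EM-Type Algorithms at Boundary Fixed Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We extend the convergence theorem of Hero and Fessler for EM-type algorithms to fixed points on the boundary of the parameter space. Strict complementarity, concavity and the existence of an objective function are not assumed, and the fixed point need not be isolated. If strict complementarity holds, convergence is monotone and linear. If it fails, a condition on one Schur complement is necessary and sufficient for monotone convergence at rate $1/i$, where $i$ counts iterations. When this matrix is symmetric, $i$ times the error has a nonzero limit and the final iterations are monotone in every norm. When it is also non-negative definite, each degenerate coordinate is asymptotic to a computable product of powers of $i,\ \ln i,\ \ln\ln i,\ldots$. We determine the rate of ML-EM for PET for all system matrices and data, and the rate of the Arimoto–Blahut algorithm for all channels. For PET systems of full rank, we show that the sharp error bound holding uniformly in the data is of order $(\ln i)/i$.

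## I. INTRODUCTION

The expectation-maximization (EM) algorithm [9] is often used to estimate intensities or proportions, and the maximum likelihood (ML) estimate of such a vector commonly has zero entries. Hero and Fessler [12] studied general iterations $\theta^{i+1}=\operatorname{argmax}_\theta Q(\theta,\theta^i)$. Their main theorem gives a region in which the error decreases monotonically in norm, and identifies the linear rate. It requires an interior fixed point, a restriction which they point out and which excludes most images in positron emission tomography (PET). At the boundary, $Q$ typically has a logarithmic singularity. If a zero coordinate is also *degenerate*, meaning that its Lagrange multiplier vanishes, the linearized iteration has eigenvalue one.

Several later results concern constraints. Douc and Le Corff [10] obtain geometric rates on convex sets when $Q$ is smooth at the limit. For entropic proximal methods with small steps, Azizian et al. [3] prove an $O(1/i)$ bound on the divergence under a strong monotonicity condition, and geometric decay of the nondegenerate zero coordinates. Chen and So [5] prove convergence of entropic gradient iterates, with a linear rate under strict complementarity and a Łojasiewicz exponent of $1/2$. Choi and Hung [6] find the leading term of the error at degenerate limits of analytic gradient flows. Closest to our problem, Nakagawa et al. [16, 17] study degenerate coordinates of the Arimoto–Blahut algorithm. They prove a $1/i$ law for a truncated recurrence under sign and diagonal dominance assumptions, and leave open both the untruncated algorithm and the removal of these assumptions.

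In this paper we give a boundary version of the theorem of [12]. We eliminate the interior coordinates and obtain a matrix $S$ which governs the degenerate ones. Theorem 1 expresses in terms of $S$ a necessary and sufficient condition for monotone convergence at rate $1/i$, the leading term of the error, and the decay law of each degenerate coordinate. For exact EM algorithms the condition reduces to quadratic growth of the likelihood (Theorem 2).

The reduced recursion is a perturbed Lotka–Volterra system, and we borrow several ideas about such systems. Our matrix condition is known in complementarity theory [7] and as a stability condition for homogeneous Lotka–Volterra flows [13, Sec. 15.2]. Convergence of symmetric replicator dynamics is due to Losert and Akin [15]. A hierarchy of iterated logarithms was found by Soudry et al. [18] for gradient descent on separable data, with a bounded remainder. Our Lemma 5 establishes this hierarchy for perturbed systems, with a convergent remainder.

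We then treat two applications. For PET, the likelihood gap of ML-EM is known to be $O(1/i)$ [8, 20]. We show that it is always either geometrically small or asymptotic to an explicit multiple of $i^{-2}$, and we find the sharp bound that is uniform in the data. For the Arimoto–Blahut algorithm we settle both questions left open in [16, 17].

## II. THE A-ALGORITHM AT A BOUNDARY FIXED POINT

Following [12], we call the recursion
$$\theta^{i+1}\in\operatorname*{argmax}_{\theta\in\Theta}Q(\theta,\theta^i),\qquad i=0,1,\ldots \tag{1}$$
the A-algorithm. Let $\theta^*\in\Theta\subset\mathbb R^p$ be a fixed point. Suppose that near $\theta^*$ the set $\Theta$ coincides with $\{\theta:\theta_b\ge0,\ b\in Z\}$, where $\theta^*_Z=0$, and let $I$ be the complement of $Z$.

We write $\theta^+$ for a successor of $\theta$ under (1), and put $\Delta=\theta-\theta^*$, $\Delta^+=\theta^+-\theta^*$ and $\Delta^i=\theta^i-\theta^*$. The Euclidean norm is $|\cdot|$, inequalities between vectors are componentwise, and $c,C$ are positive constants which may change from line to line.

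**A1.** For $\theta,\bar\theta\in\Theta$ near $\theta^*$, up to a term independent of $\theta$,
$$Q(\theta,\bar\theta)=G(\theta,\bar\theta)+\sum_{b\in Z}\bar\theta_b\,e_b(\bar\theta)\ln\theta_b ,\tag{2}$$
where $e_b\ge0$ and $0\ln0=0$. The functions $e_b$ and the gradient $\nabla^{10}G$ in the first argument are $C^2$ on full neighborhoods. With $h_b=-\partial G/\partial\theta_b$,
$$\mathbf Q=-\nabla^{20}_{II}G(\theta^*,\theta^*)\succ0,\qquad \pi_b=h_b(\theta^*,\theta^*)>0\quad(b\in Z).$$

**A2.** The maximizers in (1) exist for $\theta^i$ near $\theta^*$, and tend to $\theta^*$ as $\theta^i\to\theta^*$.

The form (2) arises when $\theta_b$ is a Poisson intensity or a mixing weight, with $\bar\theta_be_b(\bar\theta)$ an expected count. The choice $e_b\equiv0$ is allowed, and then the M step itself lands on the boundary.

The vector field $g(\theta)=\nabla^{10}Q(\theta,\theta)$ extends smoothly to the boundary:
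$$g_I(\theta)=\nabla_I^{10}G(\theta,\theta),\qquad g_b(\theta)=e_b(\theta)-h_b(\theta,\theta)\quad(b\in Z).$$
Let $H$ be minus its Jacobian at $\theta^*$. This matrix need not be symmetric. Put $\rho_b=e_b(\theta^*)/\pi_b$, so that $g_I(\theta^*)=0$ and $g_b(\theta^*)=\pi_b(\rho_b-1)$. The set of degenerate coordinates is $J=\{b\in Z:\rho_b=1\}$, and $K=Z\setminus J$.

To allow unidentifiable directions, fix a subspace $\mathcal N\subset\mathbb R^I$ such that, near $\theta^*$,
$$g(\theta+n)=g(\theta),\qquad n^Tg(\theta)=0\qquad(n\in\mathcal N).\tag{3}$$
One may always take $\mathcal N=\{0\}$. Let $\mathcal U$ be the orthogonal complement of $\mathcal N$ in $\mathbb R^I$. By (3), $Hn=0$ and $n^TH=0$ for $n\in\mathcal N$, so $M=\mathbf I-H_{II}\mathbf Q^{-1}$ maps $\mathcal U$ into itself. Let $\rho_0$ be its spectral radius on $\mathcal U$, with $\rho_0=0$ if $\mathcal U=\{0\}$.

**A3.** $\rho^*=\max\{\rho_0,\ \rho_b\ (b\in K)\}<1$.

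When $Z=\emptyset$ and $\mathcal N=\{0\}$, $\rho^*$ is the root convergence factor of [12]. Under A3, $H_{II}$ has range $\mathcal U$ and null space $\mathcal N$. With $\dagger$ denoting the pseudoinverse, define
$$S=H_{JJ}-H_{JI}H_{II}^\dagger H_{IJ}.\tag{4}$$
In products with vectors indexed by $J$, $\pi$ means $(\pi_b)_{b\in J}$.

Fix $\alpha\in(\rho^*,1)$ and a norm $|\cdot|_*$ on $\mathcal U$ in which $M$ has norm less than $\alpha$. For a large constant $L$, chosen in Lemma 1, put
$$\ell(\Delta)=|(H\Delta)_I|_*+L\sum_{b\in K}|\Delta_b|,\qquad r=\operatorname{dist}(\Delta,\mathcal N).$$

**Definition 1.** *The matrix $S$ is* completely semipositive *if for every nonempty $F\subset J$ there is $x\ge0$ with $S_{FF}x>0$. It is* strictly copositive *if $x^TSx>0$ for every nonzero $x\ge0$. A* gauge *is a continuous, positively homogeneous function $W$ on $\{\Delta:\Delta_Z\ge0\}$ with $cr\le W(\Delta)\le Cr$.*

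**Definition 2.** *Let $S$ be symmetric, non-negative definite and strictly copositive. Start with $J_1=J$ and $S^{(1)}=S$. While $J_k\neq\emptyset$, let $w^{(k)}$ be a solution with largest support, denoted $A_k$, of*
$$\min\left\{\tfrac12w^TS^{(k)}w-\pi^Tw:\ w\ge0,\ \operatorname{supp}w\subset J_k\right\}.\tag{5}$$
*Put $\gamma^{(k)}_b=(S^{(k)}w^{(k)})_b/\pi_b$ for $b\in J$, and*
$$J_{k+1}=\{b\in J_k\setminus A_k:\gamma_b^{(k)}=1\},\qquad S^{(k+1)}=S^{(k)}-S^{(k)}_{JA_k}\big(S^{(k)}_{A_kA_k}\big)^\dagger S^{(k)}_{A_kJ}.$$
*Let $\nu$ be the number of stages.*

Lemma 5 shows that these exponents are well defined and that $\nu\le|J|$. We write $\ln_0t=t$ and $\ln_kt=\ln(\ln_{k-1}t)$.

**Theorem 1.** *Assume A1–A3.*

1. *Let $J=\emptyset$. Then $\ell(\Delta^+)\le\alpha\,\ell(\Delta)$ near $\theta^*$, and every sequence started near $\theta^*$ converges to a point of $\theta^*+\mathcal N$. There is a norm in which every sequence converging to $\theta^*$ satisfies $\|\Delta^{i+1}\|\le\alpha\|\Delta^i\|$ for large $i$.*

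2. *Let $J\ne\emptyset$. The following are equivalent.*

   *(a) $S$ is completely semipositive.*

   *(b) There is a gauge $W$ such that, for all $\theta\in\Theta$ near $\theta^*$,*
   $$W(\Delta^+)\le W(\Delta)-c\,W(\Delta)^2.\tag{6}$$

   *(c) Every sequence started near $\theta^*$ has a limit $\theta^\infty\in\theta^*+\mathcal N$, and $|\theta^i-\theta^\infty|\le Cr_0/(1+ir_0)$. Here $r_0$ is the initial value of $r$, and $C$ does not depend on the sequence.*

   *If $S$ is strictly copositive, which for symmetric $S$ is equivalent to (a), then for small $\epsilon>0$ the inequality (6) holds with*
   $$W(\Delta)=\sum_{b\in J}\pi_b|\Delta_b|+\epsilon\,\ell(\Delta).\tag{7}$$
   *This is a seminorm with null space $\mathcal N$, and hence a norm when $\mathcal N=\{0\}$.*

3. *Let $J\neq\emptyset$, let (a) hold, and let $\theta^i\to\theta^*$ with $\theta_J^i>0$. Then $c/i\le|\Delta^i|\le C/i$ for large $i$. If $S$ is symmetric, then*
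   $$i\,\Delta^i\to v\ne0,\qquad \frac{\|\Delta^{i+1}\|}{\|\Delta^i\|}=1-\frac1i+o\!\left(\frac1i\right)\quad\text{in every norm}.\tag{8}$$
   *Moreover $v_K=0$, $(Hv)_I=0$, and $w=v_J$ satisfies*
   $$w\ge0,\quad Sw\ge\pi,\quad w^T(Sw-\pi)=0,\qquad \frac{\ln\theta_b^i}{\ln i}\to-\frac{(Sw)_b}{\pi_b}\quad(b\in J).\tag{9}$$

4. *If in assertion 3 the matrix $S$ is symmetric and non-negative definite, then there are constants $c_b\in(0,\infty)$ with*
   $$\theta^i_b\sim c_b\prod_{k=1}^{\nu}(\ln_{k-1}i)^{-\gamma_b^{(k)}}\qquad(b\in J).\tag{10}$$
   *The vector $(c_b)_{b\in A_k}$, extended by zeros, solves (5).*

The proof rests on a one-step expansion. Write
$$x=\theta_J,\qquad y=\theta_K,\qquad u=(H\Delta)_I\in\mathcal U,\qquad q=|u|+|y|+|x|^2,\qquad \delta=\theta^+-\theta.$$

**Lemma 1.** *Let $B=\nabla^{20}_{IZ}G(\theta^*,\theta^*)$. If $L$ is large enough, then for $\theta\in\Theta$ near $\theta^*$,*
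$$|\delta|\le Cq,\qquad \mathbf Q\delta_I=g_I(\theta)+B\delta_Z+O(|\Delta|q),\tag{11}$$
$$\ell(\Delta^+)\le\alpha\,\ell(\Delta)+C|x|^2.\tag{12}$$
*For $b\in Z$ we have $\theta_b^+=R_b\theta_b$ with $R_b=\rho_b+O(|\Delta|)$. For $b\in J$, both $\pi_b(R_b-1)$ and $\pi_b\ln R_b$ have the form*
$$-(Sx)_b+O\big(\ell(\Delta)+|\Delta||x|\big).\tag{13}$$

*Proof:* Modulo $\mathcal N$ we have $\Delta_I=H_{II}^\dagger(u-H_{IJ}x-H_{IK}y)$. Hence $r$ is comparable to $|u|+|x|+|y|$. By (3), $g(\theta)=g(\theta^*)-H\Delta+O(r^2)$, which gives
$$g_I(\theta)=-u+O(r^2),\qquad g_J(\theta)=-Sx+O(q).$$
By A2, $\tau=|\Delta|+|\Delta^+|$ is small. The optimality conditions for (1) are
$$\nabla_I^{10}G(\theta^+,\theta)=0,\qquad \theta_b^+h_b(\theta^+,\theta)=\theta_be_b(\theta)\quad(b\in Z).\tag{14}$$
The second equation is stationarity if its right side is positive. Otherwise it holds because $h_b>0$ forces $\theta_b^+=0$. Put $R_b=e_b(\theta)/h_b(\theta^+,\theta)$. Expanding in the first argument gives
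$$\mathbf Q\delta_I=g_I(\theta)+B\delta_Z+O(\tau|\delta|),\qquad R_b-1=\frac{g_b(\theta)+O(|\delta|)}{\pi_b+O(\tau)}.$$
Therefore
$$|\delta_I|\le C(q+|\delta_Z|),\qquad |\delta_K|\le C|y|,\qquad |\delta_J|\le C|x|(r+|\delta|).$$
These imply $|\delta|\le Cq$ and $\tau\le C|\Delta|$. The relations (11) and (13) and the estimate of $R_b$ follow. Finally,
$$u^+=u+H_{II}\delta_I+H_{IZ}\delta_Z=Mu+O\big(|y|+|x|^2+|\Delta||u|\big).$$
Since $\rho_b<\alpha$ on $K$, choosing $L$ large and then the neighborhood small gives (12). $\square$

By (11), every point of $\theta^*+\mathcal N$ near $\theta^*$ is a fixed point satisfying A2. By (3) and continuity it also satisfies A1 and A3, with the same $J$, $H$ and $S$. Assertions 3 and 4 can therefore be applied at the limit $\theta^\infty$ in (c).

**Lemma 2.** *If $\theta^i\to\theta^*$ and $x^i=O(1/i)$, then $q_i=O(i^{-2})$, $\Delta^i=O(1/i)$, and*
$$\pi_b\ln R^i_b=-(Sx^i)_b+O(i^{-2})\qquad(b\in J).\tag{15}$$

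*Proof:* Inequality (12) gives $\ell(\Delta^i)=O(i^{-2})$. Summing (11) over the tail of the sequence bounds $\Delta^i$. Now use (13). $\square$

*Proof of Theorem 1:*

*Assertion 1.* Here $q$ is comparable to $\ell(\Delta)$, and (12) is the stated contraction. By (11), the length of the path after step $i$ is at most $C\ell(\Delta^i)$ for as long as it stays near $\theta^*$. A sequence started close enough therefore stays near $\theta^*$ and converges. If its limit is $\theta^*$, then $|\Delta^{i+1}|\le C\ell(\Delta^i)$. Construct $\ell$ for some $\alpha'\in(\rho^*,\alpha)$. For small $\epsilon$, the norm $\ell(\cdot)+\epsilon|\cdot|$ then has the required property.

*(a) implies (b).* Apply Lemma 3 (Appendix A) to $\operatorname{diag}(\pi)^{-1}S$. With (13), it provides a homogeneous function $V$, comparable to $|x|$, such that $V(x^+)\le V(x)\exp(-c|x|+C\ell(\Delta))$ near $\theta^*$. Thus
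$$V(x^+)\le V(x)-c|x|^2+C|x|\,\ell(\Delta).\tag{16}$$
If $S$ is strictly copositive, (16) holds directly for $V(x)=\sum_J\pi_b|x_b|$, because
$$V(x^+)-V(x)=-x^TSx+O\big(|x|\ell(\Delta)+|\Delta||x|^2\big).$$
In either case put $W=V+\epsilon\ell$. By (12) and (16),
$$W(\Delta^+)-W(\Delta)\le-(c-C\epsilon)|x|^2-\big(\epsilon(1-\alpha)-C|x|\big)\ell(\Delta).$$
Choosing first $\epsilon$ and then the neighborhood small gives (6). Lemma 3 also shows that (a) implies strict copositivity for symmetric $S$. The converse follows from the next two implications.

*(b) implies (c).* Consider the iterates up to their first exit from a small ball about $\theta^*$, and put $W_i=W(\Delta^i)$. From (6),
$$W_i\le \frac{W_0}{1+ciW_0},\qquad \sum_{j\ge i}|x^j|^2\le CW_i.$$
Then (12) gives $\sum_{j\ge i}q_j\le CW_i$, and (11) gives $\sum_{j\ge i}|\delta^j|\le CW_i$. A sequence started close enough cannot exit, and (c) follows.

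*(c) implies (a).* Given a nonempty $F\subset J$, start near $\theta^*$ with $\operatorname{supp}x^0=F$. The sequence stays near $\theta^*$, so every $x^i$ has support $F$. Apply Lemma 2 at $\theta^\infty$, with the values of $\pi_b$ at that point. Summing (15) gives
$$\Big(S_{FF}\sum_{j<i}x_F^j\Big)_b=-\pi_b\ln x^i_b+O(1)\to+\infty\qquad(b\in F).$$
This proves (a).

*Assertion 3.* The upper bound follows from (c). Put $s_i=\sum_bx^i_b$. By (15), $s_{i+1}\ge s_i\exp(-Cs_i-Ci^{-2})$, so
$$1/s_{i+1}\le(1+Ci^{-2})/s_i+C.$$
Hence $1/s_i=O(i)$, which is the lower bound.

Let $S$ be symmetric. By (15) and Lemma 4 (Appendix B), $ix^i$ has a limit $w$, and $w\neq0$ by the bound on $s_i$. Summing (15) gives the last relation in (9). Since $x^i=O(1/i)$, we have $(Sw)_b\ge\pi_b$, with equality when $w_b>0$. This proves (9). It also gives
$$i^2\delta_b^i=(ix_b^i)\cdot i(R_b^i-1)\to-w_b\qquad(b\in J).$$
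The coordinates in $K$ decay geometrically, so $i^2\delta^i_Z$ converges. By Taylor's formula and (11),
$$g_I(\theta^{i+1})=Mg_I(\theta^i)-(H_{II}\mathbf Q^{-1}B+H_{IZ})\delta_Z^i+O(i^{-3}).$$
By (3) this recursion takes place in $\mathcal U$, where $M$ is a contraction. Hence $i^2g_I(\theta^i)$ converges, and by (11) so does $i^2\delta_I^i$.

Write $-v=\lim i^2\delta^i$. Summing over the tail gives $i\Delta^i\to v$, and consequently
$$\Delta^{i+1}=(1-1/i)\Delta^i+o(i^{-2}).$$
This proves (8). Clearly $v_K=0$, and $(Hv)_I=0$ because $u^i=O(i^{-2})$.

*Assertion 4.* Interpolate $x^i$ linearly to obtain $x(t)$. The errors in (15) are summable, $R^i_b\to1$, and the difference between $\int^t x$ and $\sum_{j<t}x^j$ converges. Hence $\pi_b\ln x_b(t)+(S\int^tx)_b$ converges for every $b\in J$. Lemma 5 (Appendix B) now gives the assertion. $\square$

For assertion 1 it suffices that $\nabla^{10}G$ and $e_b$ be $C^1$, which matches the smoothness in [12]. The same proof then gives $u^+=Mu+O(|y|)+o(|u|)$.

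Symmetry cannot be dropped from (8). Take $p=3$, $\theta^*=0$, $G=-\sum_b\theta_b$ and $e_b(x)=\exp(-(Sx)_b)$, where $(Sx)_b=x_b+2x_{b+1}$ with indices modulo 3. With $s=\sum_bx_b$ we have $x^TSx=s^2$, so (a) holds. One step multiplies $x_1x_2x_3/s^3$ by
$$\Big(\sum_b\frac{x_b}{s}\,e^{x_{b-1}-x_{b+1}}\Big)^{-3}\in[1-Cs^2,\,1].$$
From a small positive start with unequal entries, this ratio therefore tends to a limit in $(0,1/27)$. A limit $w$ of $ix^i$ would be positive, so (15) would force $Sw=\mathbf 1$. But then $w=\mathbf 1/3$, for which the ratio is $1/27$.

## III. MONOTONE CONVERGENCE OF THE EM ALGORITHM

### III.a: Exact and One-Step-Late Algorithms

Let $\Phi$ be a penalized log-likelihood which is $C^2$ near $\theta^*$. For the exact EM algorithm, $\Phi(\theta)-Q(\theta,\bar\theta)$ is minimized at $\theta=\bar\theta$ [9]. Therefore $g=\nabla\Phi$, $H=-\nabla^2\Phi(\theta^*)$ and $H_{II}\preceq\mathbf Q$.

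Green's one-step-late algorithm [11] also has $g=\nabla\Phi$. Whenever this identity holds, $S$ is symmetric. In the setting of assertion 3, Taylor's formula and the identities $v^THv=w^TSw=\pi^Tw$ then give
$$i^2\big[\Phi(\theta^*)-\Phi(\theta^i)\big]\to\tfrac12\pi^Tw>0.\tag{17}$$
The linear Taylor term does not contribute, since it involves only the coordinates in $K$.

For exact EM we can characterize monotone convergence without assuming A3.

**Theorem 2.** *Let an exact EM algorithm satisfy A1 and A2, and take $\mathcal N=\{0\}$. The following are equivalent.*

*(i) $\Phi(\theta^*)-\Phi(\theta)\ge c|\theta-\theta^*|^2$ for $\theta\in\Theta$ near $\theta^*$.*

*(ii) A3 holds, and $S$ is strictly copositive if $J\ne\emptyset$.*

*(iii) Some norm satisfies $\|\Delta^+\|\le\|\Delta\|-c\|\Delta\|^2$ for $\theta\in\Theta$ near $\theta^*$.*

*Proof of Theorem 2:* By the second-order conditions for polyhedral constraints [4], (i) holds if and only if $g_Z(\theta^*)\le0$ and $n^THn>0$ for all $n\ne0$ with $n_J\ge0$ and $n_K=0$. Equivalently, all $\rho_b\le1$, $H_{II}\succ0$, and $S$ is strictly copositive. Since $H_{II}\preceq\mathbf Q$, we have $H_{II}\succ0$ exactly when $\rho_0<1$. So (i) and (ii) are equivalent, and they imply (iii) by Theorem 1.

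Assume (iii). All nearby sequences stay near $\theta^*$ and converge to it, so (14) forces $\rho_b\le1$. On the face $\theta_Z=0$, (14) and the implicit function theorem give
$$\Delta^+=M'\Delta+\beta(\Delta)+o(|\Delta|^2),$$
where $M'=\mathbf Q^{-1}M\mathbf Q$ and $\beta$ is quadratic. Subtract the expansions for $\Delta$ and $-\Delta$, and apply (iii) to both. The triangle inequality gives
$$\|M'\Delta\|\le\|\Delta\|-c\|\Delta\|^2+o(\|\Delta\|^2).$$
Thus $M'$ has norm less than one, and A3 holds. Assertion 2 of Theorem 1 now yields (ii). $\square$

### III.b: Q Functions Which Are Smooth at the Boundary

If $Q$ has no logarithmic terms, A1 requires the multipliers $\pi_b$ to be nonzero. Vanishing multipliers can be treated separately in this case. The next result sharpens the bound of [10] by restricting its Rayleigh quotient to the critical cone $\mathcal C=\{n:n_Z\ge0,\ g(\theta^*)^Tn=0\}$.

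**Proposition 1.** *Let $Q$ be $C^2$ near $(\theta^*,\theta^*)$ and satisfy A2. At that point, suppose that $\bar{\mathbf Q}=-\nabla^{20}Q\succ0$ and that $\mathbf D=\nabla^{11}Q$ is symmetric and non-negative definite. Put $\|n\|^2=n^T\bar{\mathbf Q}n$. Then $\Delta^+\in\mathcal C$ for $\theta$ near $\theta^*$. If $\mathcal C\neq\{0\}$, then*
$$\limsup_{\Delta\to0,\ \Delta\in\mathcal C}\frac{\|\Delta^+\|}{\|\Delta\|}=\rho_{\mathcal C}:=\max_{n\in\mathcal C,\ \|n\|=1}n^T\mathbf Dn .$$

*Proof:* Let
$$\zeta=\nabla^{10}Q(\theta^+,\theta)=g(\theta^*)-\bar{\mathbf Q}\Delta^++\mathbf D\Delta+o(\|\Delta\|+\|\Delta^+\|).$$
Optimality gives $\zeta_I=0$, $\zeta_Z\le0$ and $\zeta^T\Delta^+=0$. In particular $\theta_b^+=0$ when $g_b(\theta^*)<0$, so $\Delta^+\in\mathcal C$.

For $\Delta\in\mathcal C$, the Cauchy–Schwarz inequality gives $(\Delta^+)^T\mathbf D\Delta\le\rho_{\mathcal C}\|\Delta^+\|\|\Delta\|$. Substituting this in $\zeta^T\Delta^+=0$ proves the upper bound. For the lower bound take $\Delta=tn$, where $n$ attains $\rho_{\mathcal C}$. Then $\zeta^Tn\le0$ gives $\|\Delta^+\|\ge n^T\bar{\mathbf Q}\Delta^+\ge\rho_{\mathcal C}t-o(t)$. $\square$

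## IV. APPLICATIONS

In this section $P$ is a non-negative $m\times p$ matrix with unit column sums and no zero row, and $\mu=P\theta$. In PET, unit column sums are obtained by rescaling the pixels.

### IV.a. PET with Arbitrary Data

For data $Y\ge0$, the log-likelihood and the ML-EM iteration are
$$\Phi(\theta)=\sum_d(Y_d\ln\mu_d-\mu_d),\qquad \theta_b^{i+1}=\theta^i_be_b(\theta^i),\qquad e_b(\theta)=\sum_{d:\,Y_d>0}\frac{P_{db}Y_d}{\mu_d}.$$
This is (1) with $Q=\sum_b[\bar\theta_be_b(\bar\theta)\ln\theta_b-\theta_b]$. From every $\theta^0>0$ the iterates converge to an ML estimate $\hat\theta$ [8, 19].

We use an inequality of the type in [8]. Let $\tilde\theta\ge0$ have finite log-likelihood, and put $\xi_b=\tilde\theta_be_b(\tilde\theta)$. Then
$$\Phi(\tilde\theta)-\Phi(\theta^i)\le\sum_{b:\,\xi_b>0}\xi_b\ln\frac{\theta_b^{i+1}}{\theta_b^i}\qquad(i\ge1).\tag{18}$$
To see this, note that $e_b(\theta^i)/e_b(\tilde\theta)$ is an average of the ratios $\tilde\mu_d/\mu^i_d$, with weights proportional to $P_{db}Y_d/\tilde\mu_d$. Jensen's inequality gives
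$$\sum_b\xi_b\ln\frac{e_b(\theta^i)}{e_b(\tilde\theta)}\ge\sum_dY_d\ln\frac{\tilde\mu_d}{\mu_d^i}.$$
Add the inequality $\sum_b\xi_b\ln e_b(\tilde\theta)\ge\sum_b(\xi_b-\tilde\theta_b)$, and use $\sum_b\xi_b=\sum_dY_d=\sum_b\theta_b^i$.

**Theorem 3.** *Let $P$, $Y$ and $\theta^0>0$ be arbitrary. Let $J$ be the set of pixels which vanish in every ML estimate and have $e_b(\hat\theta)=1$.*

*If $J=\emptyset$, the error $\theta^i-\hat\theta$ eventually contracts by a fixed factor in a suitable norm. Otherwise (8), (9), (10) and (17) hold with $\theta^*=\hat\theta$ and $\pi=\mathbf 1$. The set $J$, the exponents in (10) and the limit in (17) do not depend on $\theta^0$.*

*Proof of Theorem 3:* For every ML estimate $\tilde\theta$, (18) shows that $\sum_b\tilde\theta_b\ln\theta_b^i$ is nondecreasing. So $I=\operatorname{supp}\hat\theta$ contains the support of every ML estimate. Assumptions A1 and A2 hold, with
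$$\mathbf Q=\operatorname{diag}_{b\in I}(1/\hat\theta_b),\qquad n^THn=\sum_{d:\,Y_d>0}Y_d\,(Pn)_d^2/\hat\mu_d^2 .$$
Optimality gives $e_b(\hat\theta)\le1$, with equality on $I$.

Suppose $n^THn=0$ and $n_K=0$. Then $(Pn)_d=0$ whenever $Y_d>0$. Hence $g$ is constant along $n$, and $n^Tg(\theta)=n^Tg(\hat\theta)=0$. In particular (3) holds with $\mathcal N=\ker H_{II}$.

For $n\in\mathbb R^I$, the inequality $(Pn)_d^2\le\hat\mu_d\sum_{b\in I}P_{db}n_b^2/\hat\theta_b$ gives $H_{II}\preceq\mathbf Q$. The eigenvalues of $M$ on $\mathcal U$ are $1-\lambda$, where $\lambda\in(0,1]$ ranges over the nonzero eigenvalues of $\mathbf Q^{-1/2}H_{II}\mathbf Q^{-1/2}$. So A3 holds.

The matrix $S$ is non-negative definite. Suppose $x\ge0$ and $x^TSx=0$. The vector $n$ with $n_I=-H_{II}^\dagger H_{IJ}x$, $n_J=x$ and $n_K=0$ has $n^THn=0$. Thus $\hat\theta+\epsilon n$ is an ML estimate for small $\epsilon>0$, and maximality of $I$ forces $x=0$. So $S$ is strictly copositive, and Theorem 1 applies.

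Finally, $I$ and the values $\hat\mu_d$ with $Y_d>0$ do not depend on $\theta^0$. They determine $J$ and $S$, and hence the exponents and the optimal value $-\frac12\pi^Tw$ of (5) for $k=1$. $\square$

For noise-free data $Y=P\hat\theta>0$, every zero pixel of $\hat\theta$ is degenerate.

Iterated logarithms of every depth occur. Take $2n$ detectors, $Y=\mathbf 1$, and pixels $b=0,\ldots,n$ with columns $(\mathbf 1+a_b)/(2n)$. Here the first $2b$ entries of $a_b$ are alternately $1$ and $-1$, and the rest are zero. Then $\hat\theta=(2n,0,\ldots,0)$ and $S_{ab}=\min(a,b)/(2n^2)$. Stage $k$ of Definition 2 has $A_k=\{k\}$ and $w^{(k)}_k=2n^2$, and leaves a matrix of the same form on the remaining indices. Hence, from every positive start,
$$\theta_b^i\sim\frac{2n^2}{\prod_{k=0}^{b-1}\ln_k i},\qquad b=1,\ldots,n.$$

### IV.b. A PET Rate Which Is Uniform in the Data

The linear rate in Theorem 3 deteriorates as the data approach a degenerate case. The following bound does not.

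**Theorem 4.** *Let $P$ have full column rank, fix $\theta^0>0$, and let $\mathcal Y\subset(0,\infty)^m$ be compact. There is a constant $C$ such that, for all $Y\in\mathcal Y$ and $i\ge2$,*
$$|\theta^i-\hat\theta|\le C\,\frac{\ln i}{i},\qquad \Phi(\hat\theta)-\Phi(\theta^i)\le C\Big(\frac{\ln i}{i}\Big)^2.$$
*There are $P$ and $\mathcal Y$ for which the suprema over $\mathcal Y$ of both left sides have exactly these orders.*

*Proof of Theorem 4:* All constants below are uniform in $Y$. Put $f_i=\Phi(\hat\theta)-\Phi(\theta^i)$, which is nonincreasing. On the set $\{\Phi\ge\Phi(\theta^0)\}$, $\mu$ stays in a fixed compact subset of $(0,\infty)^m$. There $\Phi$ is strongly concave and $\ln e_b$ is Lipschitz. Hence
$$|\theta^i-\hat\theta|\le C_1\sqrt{f_i},\qquad |\ln e_b(\theta^i)|\le C\sqrt{f_i}\quad\text{if }\hat\theta_b>0.\tag{19}$$
Let $i_k$ be the first $i\ge1$ with $f_i\le4^{-k}$, and let $L_k=1+\max_{\hat\theta_b>0}|\ln\theta_b^{i_k}|$. Summing (18) with $\tilde\theta=\hat\theta$ gives $f_i\le C/i$, so $i_0$ and $L_0$ are bounded.

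Fix $k$ and put $\sigma=2^{-k}$. Obtain $\tilde\theta$ from $\hat\theta$ by setting to zero the entries not exceeding $\eta\sigma$. The gradient of $\Phi$ at $\hat\theta$ vanishes in the altered coordinates. For a small fixed $\eta$ we therefore have $\Phi(\hat\theta)-\Phi(\tilde\theta)\le\sigma^2/8$ and $\xi_b\le C\tilde\theta_b$. Since $f_i>\sigma^2/4$ for $i_k\le i<i_{k+1}$, summing (18) gives
$$(i_{k+1}-i_k)\frac{\sigma^2}{8}\le\sum_b\xi_b\ln\frac{\theta_b^{i_{k+1}}}{\theta_b^{i_k}}.$$
By (19), a term with $\hat\theta_b\ge2C_1\sigma$ is at most $C\sigma$. A term with $\eta\sigma<\hat\theta_b<2C_1\sigma$ is at most $C\sigma L_k$. Call $k$ exceptional if a term of the second kind occurs. Each pixel makes only a bounded number of values of $k$ exceptional.

Thus $(i_{k+1}-i_k)\sigma$ is at most $CL_k$ for exceptional $k$, and at most $C$ otherwise. Also, (19) gives $L_{k+1}\le L_k+C(i_{k+1}-i_k)\sigma$. So $L_k$ grows by at most a constant at each stage, apart from a bounded number of stages at which it grows by at most a constant factor. It follows that $L_k\le C(k+1)$ and $i_k\le C(k+1)2^k$. This proves both upper bounds.

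For sharpness, let $P$ have the columns $(2,2,2,2)^T/8$, $(3,1,2,2)^T/8$ and $(4,0,4,0)^T/8$. Let $Y=P\hat\theta$, where $\hat\theta=(4,0,\epsilon)^T$ and $0\le\epsilon\le1$. Since $\mu_3\ge\mu_4$, along the iterates
$$e_1+e_3-2e_2=\tfrac14\big(Y_3/\mu_3-Y_4/\mu_4\big)\le C\epsilon .$$
The arithmetic-geometric mean inequality gives $e_1e_3\le e_2^2(1+C_2\epsilon)$. Hence
$$\theta_1^i\theta_3^i/(\theta_2^i)^2\le Ce^{C_2\epsilon i}.$$
If $|\theta^i-\hat\theta|\le\epsilon/2$, the left side is at least $1/\epsilon$. For $\epsilon=(\ln i)/(2C_2i)$ and large $i$ this is impossible. So the error exceeds $\epsilon/2$, and (19) gives the matching lower bound on $f_i$. $\square$

### IV.c. The Arimoto–Blahut Algorithm

Regard $P$ as a channel with mutual information $\mathcal I(\lambda)$ and capacity $\mathcal I^*$. Put
$$g_b(\theta)=\sum_dP_{db}\ln(P_{db}/\mu_d)-\mathcal I^*.$$
The algorithm updates a probability vector by $\lambda_b^{i+1}\propto\lambda_b^i\exp g_b(\lambda^i)$. From a positive start it converges to a capacity-achieving $\lambda^*$ [2]. At this point $\mu^*>0$ and $g(\lambda^*)\le0$, with equality on $I=\operatorname{supp}\lambda^*$.

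**Corollary 1.** *For any channel, let $J=\{b:\lambda_b^*=0,\ g_b(\lambda^*)=0\}$. If $J=\emptyset$, convergence is at least geometric. Otherwise $i(\lambda^i-\lambda^*)\to v\ne0$, and $\lambda^i$ obeys (9) and (10) with $H=P^T\operatorname{diag}(1/\mu^*_d)P$ and $\pi=\mathbf 1$. In that case*
$$i^2\big[\mathcal I^*-\mathcal I(\lambda^i)\big]\to\tfrac12\sum_{b\in J}v_b .$$

*Proof:* Let $\theta^0=\lambda^0$ and $\theta_b^{i+1}=\theta_b^i\exp g_b(\theta^i)$. The right side is unchanged by scaling $\theta^i$. Hence $\lambda^i=\theta^i/\mathbf 1^T\theta^i$ and $\theta^i\to\lambda^*$. With $\phi(t)=t/(e^t-1)$ and $\phi(0)=1$, this is the A-algorithm for
$$Q(\theta,\bar\theta)=\sum_b\phi(g_b(\bar\theta))\big[\bar\theta_be^{g_b(\bar\theta)}\ln\theta_b-\theta_b\big],$$
and $\nabla^{10}Q(\theta,\theta)=g(\theta)$. Here $\mathbf Q=\operatorname{diag}_{b\in I}(1/\lambda_b^*)$. Assumptions A1–A3, with $\mathcal N=\ker H_{II}$, follow as in Theorem 3.

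Suppose $Pn=0$, $n_K=0$ and $n_J\ge0$. Then $n^Tg\equiv0$, so $\sum_bn_b\ln\theta_b^i$ is constant. This forces $n_J=0$. Thus $S$ is strictly copositive, and Theorem 1 applies to $\theta^i$. The case $J=\emptyset$ follows at once.

Let $J\neq\emptyset$. Since $H\lambda^*=\mathbf 1$, we have $\mathbf 1^T\theta^i-1=(\lambda_I^*)^Tu^i=O(i^{-2})$. The stated limits therefore transfer to $\lambda^i$. The last claim follows as in (17), because $\mathcal I$ has Hessian $-H$ on the simplex at $\lambda^*$. $\square$

## V. CONCLUSION

We have extended the monotone convergence theory of [12] to boundary fixed points. The Schur complement (4) decides whether a degenerate fixed point attracts at rate $1/i$. When this matrix is symmetric and non-negative definite, it also determines the decay law of every degenerate coordinate. For ML-EM in PET and for the Arimoto–Blahut algorithm, the hypotheses hold in every instance.

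The regions in Theorem 1 are local, and we have not estimated their radii. The constant obtained in Theorem 4 grows rapidly with the number of pixels. We have not treated singular information beyond the linear unidentifiability (3), or algorithms having degenerate coordinates of both the logarithmic and the smooth kind.

## APPENDICES

### A. A Matrix Lemma

The first two claims below are standard [7], and we include their proofs for completeness.

**Lemma 3.** *Let $A$ be a completely semipositive matrix indexed by $J$.*

*(i) $A^T$ is completely semipositive.*

*(ii) If $A$ is symmetric, it is strictly copositive.*

*(iii) There is a continuous, positively homogeneous $V$ on $\{x\ge0\}$, comparable to $|x|$, with the following property. If $x_b^+=x_b\exp(-(Ax)_b+\varepsilon_b)$ and every exponent has modulus at most $\ln2$, then*
$$V(x^+)\le V(x)\exp(-c|x|+|\varepsilon|_\infty).$$

*Proof:* (i) Let $F$ be a minimal set for which no $\omega\ge0$ satisfies $\omega^TA_{FF}>0$. By Ville's theorem of the alternative, $A_{FF}\bar x\le0$ for some nonzero $\bar x\ge0$. Choose $X\ge0$ with $A_{FF}X>0$, and the largest $t\ge0$ with $z=\bar x-tX\ge0$. Then $A_{FF}z\le0$, with strict inequality if $t>0$, so $z\ne0$. The support $F'$ of $z$ is a proper subset of $F$, and $A_{F'F'}z_{F'}\le0$. This rules out $\omega\ge0$ with $\omega^TA_{F'F'}>0$, contradicting minimality.

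(ii) Let $x$ minimize $x^TAx$ on the simplex, with value $\lambda$ and support $F$. Then $A_{FF}x_F=\lambda\mathbf 1$. For $X\geq 0$ with $A_{FF}X>0$ we get $\lambda\mathbf 1^TX=x_F^TA_{FF}X>0$.

(iii) By (i), there are $c_0>0$ and strictly positive probability vectors $\omega^F$ on the nonempty sets $F\subset J$ with $(\omega^F)^TA_{FF}\ge2c_0\mathbf 1^T$. Let $\omega_0$ be the smallest of all their entries. Choose $\eta\in(0,1/4)$ with $4\eta|J|\max|A_{ab}|\le c_0$. Define $C_1=1$ and $C_{k+1}=2C_k^{1+1/\omega_0}/\eta$, and put
$$V_F(x)=C_{|F|}\prod_{b\in F}x_b^{\omega^F_b},\qquad V=\max_FV_F .$$
Then $|x|_\infty\le V(x)\le C_{|J|}|x|_\infty$.

We claim that if $F$ attains the maximum at $x$, then $x_a\le\eta|x|_\infty$ for all $a\notin F$. Normalize $|x|_\infty=1$ and put $k=|F|$. Since $V_F(x)\ge1$, we have $x_b\ge C_k^{-1/\omega_0}$ on $F$. If $x_a>\eta$ for some $a\notin F$, then
$$V_{F\cup\{a\}}(x)\ge C_{k+1}\,\eta\, C_k^{-1/\omega_0}=2C_k>V_F(x),$$
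a contradiction.

Now let $F$ attain the maximum at $x^+$. The claim gives $x_a\le4\eta|x|_\infty$ for $a\notin F$, and hence $(\omega^F)^T(Ax)_F\ge c_0|x|_\infty$. Therefore
$$V(x^+)=V_F(x^+)\le V_F(x)\exp(-c_0|x|_\infty+|\varepsilon|_\infty),$$
and $V_F(x)\le V(x)$. $\square$

### B. Results on the Reduced Recursion

**Lemma 4.** *Let $S$ be symmetric, and let $x^i>0$ satisfy $x^i=O(1/i)$ and $\pi_b\ln(x_b^{i+1}/x_b^i)=-(Sx^i)_b+O(i^{-2})$. Then $ix^i$ converges.*

*Proof:* We use the Łojasiewicz argument, as in [1]. Put $z^i=ix^i$ and $\xi_b=2\sqrt{\pi_bz_b}$. The function $\Psi(\xi)=\frac12z^TSz-\pi^Tz$ is a polynomial, with $\partial\Psi/\partial\xi_b=\xi_b(Sz-\pi)_b/(2\pi_b)$. The bounded sequence $\xi^i$ therefore satisfies
$$\xi^{i+1}=\xi^i-i^{-1}\nabla\Psi(\xi^i)+O(i^{-2}).$$
Let $a_i=|\nabla\Psi(\xi^i)|+i^{-1/2}$ and $E_i=\Psi(\xi^i)+C'/i$. For large $C'$, Taylor's formula gives
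$$E_i-E_{i+1}\ge a_i^2/(2i),\qquad|\xi^{i+1}-\xi^i|\le Ca_i/i.$$
So $E_i$ decreases strictly to a limit $E$.

The Łojasiewicz inequality [14] provides $\vartheta\in[1/2,1)$ such that $|\Psi-E|^\vartheta\le C|\nabla\Psi|$ at all points of a given compact set where $\Psi$ is close enough to $E$. Hence $(E_i-E)^\vartheta\le Ca_i$ for large $i$. By concavity,
$$(E_i-E)^{1-\vartheta}-(E_{i+1}-E)^{1-\vartheta}\ge(1-\vartheta)\frac{E_i-E_{i+1}}{(E_i-E)^{\vartheta}}\ge\frac{ca_i}{i}.$$
Summing shows that the sequence $\xi^i$ has finite length. $\square$

**Lemma 5.** *Let $S$ be as in Definition 2. The exponents in that definition are well defined, and $\nu\le|J|$. Let $x(t)>0$ be continuous, and suppose that $\pi_b\ln x_b(t)+(S\int^tx)_b$ converges as $t\to\infty$ for every $b\in J$. Then*
$$x_b(t)\prod_{k=1}^\nu(\ln_{k-1}t)^{\gamma_b^{(k)}}\to c_b\in(0,\infty),$$
*and $(c_b)_{b\in A_k}$, extended by zeros, solves (5).*

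*Proof:* Put $t_k=\ln_{k-1}t$, and regard $x_b^{(k)}=x_b\prod_{j<k}t_j^{\gamma_b^{(j)}}$ as a function of $t_k$. We prove by induction that $S^{(k)}$ is non-negative definite, that its block on $J_k$ is strictly copositive, and that
$$\pi_b\ln x_b^{(k)}=-\sum_{a\in J_k}S^{(k)}_{ba}\int^{t_k}x_a^{(k)}+\kappa_b\qquad(b\in J),\tag{20}$$
where each function $\kappa_b$ has a finite limit. The case $k=1$ is the hypothesis. For $k=\nu+1$ the sum is empty, so (20) gives the required limits. Assume the claims for some $k$ with $J_k\ne\emptyset$, and drop the index $k$ from $S$, $x$, $\gamma$ and $A$.

*The quadratic program.* By strict copositivity, the solution set $\mathcal W$ of (5) is nonempty and compact. It is convex, and consists of the feasible $w$ with $(Sw)_b\ge\pi_b$ on $J_k$ and equality on $\operatorname{supp}w$. In particular $0\notin\mathcal W$, so $A\neq\emptyset$ and $\nu\le|J|$. Since $S\succeq0$, both $Sw$ and $\pi^Tw=w^TSw$ are constant on $\mathcal W$. Thus $\gamma$ is well defined. For $w\in\mathcal W$ and feasible $z$,
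$$D(z):=(z-w)^T(Sz-\pi)=(z-w)^TS(z-w)+z^T(Sw-\pi)\ge0,$$
and $D(z)=0$ implies $z\in\mathcal W$.

*Convergence at this stage.* Put $s=\ln t_k$. For $b\in J_k$ let
$$z_b=t_kx_b,\qquad \tilde z_b=z_b\exp\big((\kappa_b(\infty)-\kappa_b)/\pi_b\big),$$
and extend both vectors by zeros. Then $z_b/\tilde z_b\to1$ on $J_k$, and (20) becomes
$$\pi_b\frac{d}{ds}\ln\tilde z_b=(\pi-Sz)_b\qquad(b\in J_k).\tag{21}$$
For large $s$ this gives $\frac{d}{ds}\pi^T\tilde z\le\pi^T\tilde z-c|\tilde z|^2$, so $\tilde z$ is bounded.

For $w\in\mathcal W$ define
$$\mathcal K_w(s)=\sum_{b\in J_k}\pi_b\Big(w_b\ln\frac{w_b}{\tilde z_b(s)}-w_b+\tilde z_b(s)\Big).$$
By (21), $\mathcal K_w'=(\tilde z-w)^T(\pi-Sz)$, and this does not depend on the choice of $w\in\mathcal W$. Hence a single $w\in\mathcal W$ minimizes $\mathcal K_w(s)$ for all $s$. Fix this $w$. Its support is all of $A$, because $w_b\ln w_b$ has slope $-\infty$ at zero.

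Suppose $D(\tilde z(s_n))\to0$. Along a subsequence, $\tilde z(s_n)\to w'\in\mathcal W$, and then $\mathcal K_w(s_n)\le\mathcal K_{w'}(s_n)\to0$. So for each $\epsilon>0$, $D(\tilde z)$ is bounded away from zero at the times when $\mathcal K_w\ge\epsilon$. Since $\mathcal K_w'=-D(\tilde z)+o(1)$, we conclude that $\mathcal K_w\to0$. Therefore $z\to w$.

*Passage to the next stage.* Put $X=\int^s(z-w)$. After changing $\kappa$ by a constant, (20) reads
$$\pi_b\ln x_b^{(k+1)}=-(SX)_b+\kappa_b\qquad(b\in J).$$
For $b\in A$ we have $x_b^{(k+1)}=z_b\to w_b>0$, so $(SX)_A$ converges. For $b\in J_k$ with $\gamma_b>1$, (21) shows that $z_b$ decays exponentially in $s$, so $X_b$ converges. Now
$$SX=S^{(k+1)}X+S_{JA}S_{AA}^\dagger(SX)_A .$$
The Schur complement $S^{(k+1)}$ is non-negative definite, and its rows and columns in $A$ vanish. Up to a convergent term, $SX$ therefore equals $\sum_{a\in J_{k+1}}S^{(k+1)}_{Ja}X_a$. For $a\in J_{k+1}$ we have $w_a=0$ and $z_a=x_a^{(k+1)}$. This proves (20) for $k+1$. The rows in $A$ remain zero at all later stages, so $c_b=w_b$ on $A$.

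Finally, suppose that $n\ge0$ is supported in $J_{k+1}$ and that $n^TS^{(k+1)}n=0$. Obtain $\tilde n$ from $n$ by setting $\tilde n_A=-S_{AA}^\dagger(Sn)_A$. Then $S\tilde n=S^{(k+1)}n=0$. For small $\epsilon>0$, the vector $w+\epsilon\tilde n$ is non-negative and supported in $A\cup J_{k+1}$, where $\gamma_b=1$. It therefore belongs to $\mathcal W$. Maximality of $A$ forces $n=0$, which completes the induction. $\square$

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, pp. 531–547, 2005.

[2] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels," *IEEE Trans. Inform. Theory*, vol. 18, pp. 14–20, 1972.

[3] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness," arXiv:2211.08043.

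[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[5] H. Chen and A. M.-C. So, "On the iterate convergence of Bregman projected gradient method," arXiv:2608.05035.

[6] B. Choi and P.-K. Hung, "Thom's gradient conjecture for nonlinear evolution equations," arXiv:2405.17510.

[7] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[8] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, Suppl. 1, pp. 205–237, 1984.

[9] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Royal Statist. Soc. B*, vol. 39, pp. 1–38, 1977.

[10] R. Douc and S. Le Corff, "Asymptotic convergence of iterative optimization algorithms," arXiv:2302.12544.

[11] P. J. Green, "On use of the EM algorithm for penalized likelihood estimation," *J. Royal Statist. Soc. B*, vol. 52, pp. 443–452, 1990.

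[12] A. O. Hero and J. A. Fessler, "Asymptotic convergence properties of EM-type algorithms," University of Michigan. See also "Convergence in norm for alternating expectation-maximization (EM) type algorithms," *Statistica Sinica*, vol. 5, pp. 41–54, 1995.

[13] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge University Press, 1998.

[14] S. Łojasiewicz, *Ensembles semi-analytiques*, IHES lecture notes, 1965.

[15] V. Losert and E. Akin, "Dynamics of games and genes: discrete versus continuous time," *J. Math. Biol.*, vol. 17, pp. 241–251, 1983.

[16] K. Nakagawa, Y. Takei, and S. Hara, "On a proof of the convergence speed of a second-order recurrence formula in the Arimoto-Blahut algorithm," arXiv:2209.04961.

[17] K. Nakagawa, Y. Takei, S. Hara, and K. Watabe, "Analysis of the convergence speed of the Arimoto-Blahut algorithm by the second order recurrence formula," arXiv:2009.08780.

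[18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, "The implicit bias of gradient descent on separable data," *J. Mach. Learn. Res.*, vol. 19, 2018.

[19] Y. Vardi, L. A. Shepp, and L. Kaufman, "A statistical model for positron emission tomography," *J. Amer. Statist. Assoc.*, vol. 80, pp. 8–20, 1985.

[20] R. Zhao, "Convergence rate analysis of the multiplicative gradient method for PET-type problems," arXiv:2109.05601.
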